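# Distribution-free Scenario MPC for linear systems with unknown dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dynamics are known, the scenario approach certifies chance constraints without any knowledge of the disturbance distribution. We show that this remains possible when the dynamics are identified from the same data, which may be a single closed-loop trajectory. We consider linear systems with measured state, i.i.d. additive disturbances of arbitrary law, affine feedback policies, and polyhedral constraints that confine the system to a bounded region. We define a rank-based model estimate whose residuals predict the violation probability of every policy on the true system, with no constraint tightening. The error in the square root of this probability is of order $\sqrt\kappa$, where $\kappa$ is the largest leverage of the region with respect to the data. The remaining factors are polynomial in the problem size and logarithmic in the sample size and confidence. For every deterministic experiment design, no method can improve the dependence on $\kappa$. Finally, given bounds on the system matrices and feedback gains, we give an algorithm that solves polynomially many convex programs and succeeds whenever the scenario program with the true dynamics and disturbances is feasible. Its policy is certified up to a constraint tolerance that affects only the running time.

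## I. Introduction

Stochastic Model Predictive Control (MPC) limits the probability that state and input constraints are violated. The scenario approach [1]–[4] does this using only disturbance samples, in a number that does not depend on their distribution. Disturbances, however, are rarely measured. They are usually reconstructed as the residuals of an identified model, so the model error affects both the predictions and the scenarios.

One remedy is to randomize the model. Micheli and Lygeros [5] sample models, for example by bootstrap, and pair each with its own residuals. With order $1/(\varepsilon_1\varepsilon_2)$ scenarios, the violation probability is at most $\varepsilon_1$ for all but a fraction $\varepsilon_2$ of the models. The true system may belong to that fraction. Bayesian certificates [6] likewise refer to a distribution over systems.

Another remedy is to protect against a set of models. Guarantees for the true system have been obtained in this way under bounded, Gaussian or sub-Gaussian noise models [7]–[9]. These methods give up the distribution-free property and shrink the feasible set.

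Recent distribution-free schemes work directly with prediction errors. Their certificates refer to the empirical distribution of the recorded errors [10], or require the errors met online to have the same law as the recorded ones [11], [12]. With an inexact model, a change of policy generally changes this law.

We ask whether data alone can give what the scenario approach gives with known dynamics: a certificate for the true system, at a sample size independent of the disturbance law, that does not exclude good policies. For linear systems with measured state, i.i.d. disturbances, affine policies and polyhedral constraints in a bounded operating region, the answer is yes. Consider $N$ recorded transitions, $q$ states and inputs in total, horizon $T$, $r$ inequalities and confidence $1-\beta$. We prove three results.

1. Call a model *balanced* if its extreme residuals, in every direction, occur at regressors whose average is close to the overall average. The true system is balanced. For every balanced model and every policy, the predicted and true violation probabilities satisfy
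$$\big|\sqrt{\hat V}-\sqrt V\big|=O\Big(rT\sqrt{\kappa\,(q\ln N+\ln(1/\beta))}\Big)$$
(Theorem 11). The leverage $\kappa$ is computed from the data and is $O(1/N)$ under persistent excitation.
2. For every deterministic design, an error of order $\sqrt{\kappa\ln(1/\beta)}$ is unavoidable, as long as this quantity is below a constant (Theorem 13).
3. Given bounds on the matrices and gains, polynomially many convex programs suffice to find a certified policy whenever the ground-truth scenario program is feasible (Theorem 15). The certificate allows a constraint tolerance $\tau$, which costs no data. The ground-truth program is the ideal baseline used in [5].

The idea is to measure the model error on the scale of the disturbance itself. If a small shift changes a tail probability of the disturbance appreciably, then the disturbance law has a sharp feature. That feature makes the dynamics correspondingly easy to identify in the same direction. The model can therefore be inaccurate only where inaccuracy is harmless. Least squares does not have this property.

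Estimation by making residuals look independent of regressors is classical [13], as are the weighted empirical processes that we use [14]. Sign-perturbed sums [15] give exact confidence regions under symmetric noise. The closest estimation result we know is that of Compton and Schramm [16]. They use tests on residuals to adapt to unknown mixtures of symmetric log-concave errors, for scalar responses and i.i.d. sub-Gaussian regressors. Here the response is a vector, the law is arbitrary and the regressors may depend on the past. Our algorithm also borrows the exchange step of barycentric spanners [17], and the observation that the Huber loss can exploit a small concentrated part of the noise [18].

Section II formulates the problem and Section III recalls the case of known dynamics. Section IV contains the results. Section V gives an example in which least squares fails however large the sample, and Section VI concludes.

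## II. Problem formulation

We study the system
$$x_{k+1}=\bar Ax_k+\bar Bu_k+\eta_k=\bar\Theta z_k+\eta_k,\tag{1}$$
where $x_k\in\mathbb R^n$ is measured, $u_k\in\mathbb R^m$, $z_k=(x_k,u_k)\in\mathbb R^q$ and $q=n+m$. The disturbances are i.i.d. with law $P$. Both $\bar\Theta$ and $P$ are unknown. We do not assume stability, nor that $P$ has moments, a density or any symmetry.

An operating region $\mathcal Z=\mathcal X\times\mathcal U$ is fixed before the data are collected. The sets $\mathcal X$ and $\mathcal U$ are compact polytopes with nonempty interior, each given by a list of inequalities.

**Assumption 1 (Data).** We observe $N\ge2$ transitions $(z^i,y^i)$ with $y^i=\bar\Theta z^i+\eta^i$. For some filtration $(\mathcal F_i)$, the regressor $z^i\in\mathcal Z$ is $\mathcal F_{i-1}$-measurable. The disturbance $\eta^i$ is $\mathcal F_i$-measurable, has law $P$ and is independent of $\mathcal F_{i-1}$.

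This covers repeated experiments as well as one trajectory under any causal feedback. If the trajectory leaves $\mathcal Z$, one keeps the first $N$ transitions that start in $\mathcal Z$, provided there are almost surely that many.

A *task* consists of a horizon $T$, an initial state $x_0\in\mathcal X$, and $r$ non-strict affine inequalities in $(x_1,\dots,x_T,u_0,\dots,u_{T-1})$. We call these inequalities *rows*.

**Assumption 2 (Constraints).** The rows of every task include the inequalities that express $z_k\in\mathcal Z$ for $k=0,\dots,T-1$.

A *policy* $\pi$ is a causal affine feedback $u_k=o_k+\sum_{1\le j\le k}K_{kj}x_j$. Its violation probability $V(\pi)$ is the probability that (1), driven by new disturbances, violates at least one row. Our goal is to enforce $V(\pi)\le\varepsilon$. Expected costs need not be finite under our assumptions, so we treat costs in epigraph form. A bound on a cost that is a maximum of affine functions simply adds rows.

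Let $\bar z=\frac1N\sum_iz^i$, $\zeta^i=z^i-\bar z$ and $S=\sum_i\zeta^i\zeta^{i\top}$. The quality of the data is measured by the *leverage*
$$\kappa=\frac1N+\max_{z\in\mathcal Z}\,(z-\bar z)^\top S^{-1}(z-\bar z),\tag{2}$$
which is the G-optimality criterion of experiment design [19]. Statements involving $\kappa$ refer to outcomes for which $S$ is invertible. If $S\succeq\lambda NI$, then $\kappa\le(1+\operatorname{diam}(\mathcal Z)^2/\lambda)/N$. The region $\mathcal Z$ may extend far beyond the convex hull of the data.

## III. Background: Scenario MPC with known dynamics

For a given model, policies can equivalently be written as causal disturbance feedback $\mathbf u=\Gamma+\Lambda\boldsymbol\eta$ [20]. For a fixed disturbance sequence, every row is then affine in $(\Gamma,\Lambda)$. A scenario program imposes the rows on $M$ i.i.d. disturbance sequences.

**Theorem 3 ([2]–[4]).** Consider a convex scenario program with $d$ variables and a cost that does not depend on the drawn scenarios. Suppose it is always feasible and has a unique solution. If $\sum_{i<d}\binom Mi\varepsilon^i(1-\varepsilon)^{M-i}\le\beta$, then, with probability at least $1-\beta$, its solution has violation probability at most $\varepsilon$ under the law of the scenarios.

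We also need a uniform bound. The next statement follows from the two relative deviation inequalities of Vapnik and Chervonenkis, since $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max(a,b)}$.

**Theorem 4 ([21, Thm. 5.1]).** Let $P_N$ be the empirical measure of $N$ i.i.d. draws from $P$. Let $\mathcal C$ be a class of sets that picks out at most $N_{\mathcal C}$ subsets of any $2N$ points. With probability at least $1-\beta$,
$$\big|\sqrt{P_N(E)}-\sqrt{P(E)}\big|\le2\sqrt{\ln(8N_{\mathcal C}/\beta)/N}\qquad\text{for all }E\in\mathcal C.$$

We count the empty set and the whole space as open halfspaces. For a fixed Boolean combination of $j$ open halfspaces of $\mathbb R^p$, Sauer's lemma gives $N_{\mathcal C}\le(2N+1)^{j(p+1)}$.

For $M\le N/T$, cut the recorded disturbances into blocks $\boldsymbol\eta^j=(\eta^{(j-1)T+1},\dots,\eta^{jT})$. The *ground-truth program* is
$$\text{find }\pi\text{ such that (1) driven by }\boldsymbol\eta^j\text{ satisfies all rows},\quad j=1,\dots,M.\tag{3}$$
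By Theorem 4, there is an event $\mathcal G_M$ of probability at least $1-\beta$ with the following property. Every union of $r$ open halfspaces of $\mathbb R^{nT}$ that contains none of the $M$ blocks has probability at most
$$\varepsilon_M=\frac4M\Big(r(nT+1)\ln(2M+1)+\ln\frac8\beta\Big).\tag{4}$$
On this event, every solution of (3) has $V\le\varepsilon_M$. Forming (3), however, requires $\bar\Theta$.

## IV. Scenario MPC with unknown dynamics

Assumptions 1 and 2 are in force throughout this section, and $\beta\in(0,1)$ is fixed.

### A. Scenarios construction

We first collect the properties of the data that we need. A *slab* is a set $\{\eta:s<c^\top\eta\le s'\}$, with $s'=\infty$ allowed.

**Lemma 5.** There is an absolute constant $C_0$ such that, with $L=C_0(q\ln N+\ln(1/\beta))$, the following hold on an event $\mathcal G$ of probability at least $1-\beta$.

(a) For every $j\ge1$ and every union $E$ of $j$ open halfspaces, $|\sqrt{P_N(E)}-\sqrt{P(E)}|\le\sqrt{jL/N}$.

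(b) For every slab $E$, every affine function $\phi$ with $|\phi|\le1$ on $\mathcal Z$, and $\psi\in\{\phi,\phi^2\}$,
$$\Big|\sum_i\psi(z^i)\big(\mathbb 1_E(\eta^i)-P(E)\big)\Big|\le\Big(L\,P(E)\sum_i\psi(z^i)^2\Big)^{1/2}+L.$$

*Proof.* Put $L_0=q\ln N+\ln(1/\beta)$. The $\eta^i$ are i.i.d., so (a) follows from Theorem 4 with failure probability $2^{-j-2}\beta$ for each $j$.

For (b), note that slabs have VC dimension $O(n)$. By Haussler's covering bound [22], there is a deterministic family of $e^{O(n\ln N)}$ slabs such that every slab $E$ has a member $E_0$ with $P(E\triangle E_0)\le1/N$. Apply Theorem 4 to symmetric differences of slabs. Except with probability $\beta/4$, each such set $E\triangle E_0$ contains $O(L_0)$ of the $\eta^i$. The functions $\phi$ form the unit ball of a $(q+1)$-dimensional space under the supremum norm on $\mathcal Z$. This ball has a $1/N$-net of size at most $(2N+1)^{q+1}$.

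For fixed $E$ and $\psi$, the sum in (b) is a martingale with increments bounded by one. Its predictable variance $W$ satisfies $W\le P(E)\sum_i\psi(z^i)^2\le N$. By Freedman's inequality [23], the probability that $W\le v$ and the sum exceeds $\sqrt{2vx}+2x$ in absolute value is at most $2e^{-x}$. Take a union bound over $v=1,\dots,N$ and over both finite families, with $x=O(L_0)$. This proves (b) on these families, except with probability $\beta/4$.

Replacing a general pair $(E,\psi)$ by its approximation changes the sum by at most $3+NP_N(E\triangle E_0)=O(L_0)$. It changes $P(E)\sum_i\psi(z^i)^2$ by at most $5$. Enlarging $C_0$ completes the proof. ∎

Define
$$\delta=\sqrt{\kappa L}\ \ge\sqrt{L/N},\qquad\|a\|=\sqrt{\kappa\,a^\top Sa}\quad(a\in\mathbb R^q).$$
By (2) and the Cauchy–Schwarz inequality,
$$|a^\top(z-\bar z)|\le\|a\|\qquad\text{for all }z\in\mathcal Z.\tag{5}$$

It is convenient to centre the dynamics. Put $\xi=\eta+\bar\Theta\bar z$, so that (1) reads $x_{k+1}=\bar\Theta(z_k-\bar z)+\xi_k$. Let $Q$ and $Q_N$ be the corresponding translates of $P$ and $P_N$. The classes of sets in Lemma 5 and in (4) are translation invariant, so both statements apply to $\xi$ as well.

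A *model* is a matrix $\Theta\in\mathbb R^{n\times q}$. Its error is $\Delta=\bar\Theta-\Theta$ and its residuals are
$$\hat\xi^i=y^i-\Theta\zeta^i=\xi^i+\Delta\zeta^i.$$
It generates scenarios through
$$x_{k+1}=\Theta(z_k-\bar z)+v_k,\tag{6}$$
where the $v_k$ are drawn independently and uniformly from $\hat\xi^1,\dots,\hat\xi^N$. We write $\hat V(\pi)$ for the violation probability in this simulation.

**Definition 6.** A model is *balanced* if, for every open halfspace $H$, the set $I=\{i:\hat\xi^i\in H\}$ satisfies
$$\Big|S^{-1/2}\sum_{i\in I}\zeta^i\Big|_2\le\sqrt L\,\big(\sqrt{|I|/N}+2\delta\big).$$
Equivalently, $\kappa\,|\sum_{i\in I}a^\top\zeta^i|\le\delta(\sqrt{|I|/N}+2\delta)$ whenever $\|a\|=1$.

The condition depends on the residuals only through their ranks in each direction. The next lemma shows that a model error creates imbalance wherever the disturbance law is concentrated.

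**Lemma 7.** On $\mathcal G$ the following hold for all $c\in\mathbb R^n$ and $a\ne0$. Write $w^i=c^\top\xi^i$, $G(s)=Q(c^\top\xi>s)^{1/2}$, $h=\|a\|$ and $\phi_i=a^\top\zeta^i/h$.

(a) For every $s$, $\ \kappa\,|\sum_i\phi_i\mathbb 1\{w^i>s\}|\le\delta(G(s)+\delta)$. In particular, $\bar\Theta$ is balanced.

(b) Let $s_0<s_1$, $p=G(s_0)^2-G(s_1)^2$, and $J=[s_-,s_+]\supseteq[s_0-h,s_1+h]$. Then
$$\kappa\int_J\sum_i\phi_i\mathbb 1\{w^i+h\phi_i>s\}\,ds\ \ge\ \frac h2(p-3\delta^2)-|J|\,\delta\,(G(s_-)+\delta).\tag{7}$$

*Proof.* By (5), Lemma 5(b) applies to $\phi(z)=a^\top(z-\bar z)/h$. Since $\sum_i\phi_i=0$ and $\sum_i\phi_i^2=1/\kappa$, the choice $\psi=\phi$ gives the inequality in (a). Lemma 5(a) bounds $G(s)$ by its empirical value plus $\delta$, which shows that $\bar\Theta$ is balanced.

Since $\sum_i\phi_i^4\le1/\kappa$, the choice $\psi=\phi^2$ gives
$$\kappa\sum_i\phi_i^2\,\mathbb 1\{s_0<w^i\le s_1\}\ge p-\delta\sqrt p-\delta^2\ge\tfrac12(p-3\delta^2).\tag{8}$$
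Split the $i$th term of the integrand in (7) as
$$\phi_i\mathbb 1\{w^i>s\}+\phi_i\big(\mathbb 1\{w^i+h\phi_i>s\}-\mathbb 1\{w^i>s\}\big).$$
By (a), the first parts contribute at least $-|J|\delta(G(s_-)+\delta)$ to (7). The second part is nonnegative for either sign of $\phi_i$. If $s_0<w^i\le s_1$, its integral over $J$ equals $h\phi_i^2$. Now apply (8). ∎

For a real random variable $W$, let $G_W(s)=\mathbb P(W>s)^{1/2}$ and define its *shift modulus*
$$\omega_W(h)=\sup_s\,\big(G_W(s-h)-G_W(s)\big),\qquad h\ge0.$$
We write $\omega_c$ for the modulus of $c^\top\xi$ under $Q$.

**Lemma 8.** (a) The function $\omega_W$ is nondecreasing and subadditive.

(b) If $W'$ is independent of $W$, then $\omega_{W+W'}\le\omega_W$.

(c) If $\omega_{W_l}(t_l)\le\alpha$ for $l=1,\dots,r$, then, for any joint law and any thresholds $s_l$,
$$\mathbb P(\exists l:W_l>s_l-t_l)^{1/2}\le\mathbb P(\exists l:W_l>s_l)^{1/2}+r\alpha.$$

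*Proof.* Part (a) follows from the definition. For (b), the number $G_{W+W'}(s)$ is the $L^2$ norm of the random variable $G_W(s-W')$, so the triangle inequality applies. For (c), let $p=\mathbb P(\exists l:W_l>s_l)$. Since $G_{W_l}(s_l)\le\sqrt p$, we have $\mathbb P(s_l-t_l<W_l\le s_l)\le2\alpha\sqrt p+\alpha^2$. A union bound gives $p+2r\alpha\sqrt p+r\alpha^2\le(\sqrt p+r\alpha)^2$. ∎

We can now show that the error of a balanced model is small on the scale of the disturbance, in every direction.

**Lemma 9.** On $\mathcal G$, every balanced model satisfies $\omega_c(\|\Delta^\top c\|)\le31\delta$ for all $c\in\mathbb R^n$.

*Proof.* Use the notation of Lemma 7 with $a=\Delta^\top c$, so that $c^\top\hat\xi^i=w^i+h\phi_i$. We may assume that $h>0$ and $\omega:=\omega_c(h)>0$. Fix $\omega'\in(0,\omega)$ and choose $s$ with $G(s-h)-G(s)\ge\omega'$. Put $g=G(s-h)\ge\omega'$.

Apply (7) with $s_0=s-h$, $s_1=s$ and $J=[s-2h,s+h]$. We have $p\ge\omega'g$ and $G(s-2h)\le g+\omega$. The right-hand side of (7) is therefore at least
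$$\tfrac h2(\omega'g-3\delta^2)-3h\delta(g+\omega+\delta).$$

For $t\in J$, every index in $I=\{i:c^\top\hat\xi^i>t\}$ has $w^i>s-3h$. By Lemma 5(a),
$$\sqrt{|I|/N}\le G(s-3h)+\delta\le g+2\omega+\delta.$$
Since the model is balanced, the left-hand side of (7) is at most $3h\delta(g+2\omega+3\delta)$. Comparing the two bounds gives
$$\omega'g\le12\delta g+18\delta\omega+27\delta^2.$$
Divide by $g$, use $g\ge\omega'$ and let $\omega'\uparrow\omega$. We obtain $\omega\le30\delta+27\delta^2/\omega$, and hence $\omega\le31\delta$. ∎

### B. Scenario program

Fix a model, a task and a policy. Along (6), row $l$ takes the form
$$f_l(\mathbf v)=b_l+\sum_{k=0}^{T-1}c_{lk}^\top v_k\le0.$$
Put $h_l=\sum_k\|\Delta^\top c_{lk}\|$. By (5), for any indices $i_0,\dots,i_{T-1}$,
$$\big|f_l(\hat\xi^{i_0},\dots,\hat\xi^{i_{T-1}})-f_l(\xi^{i_0},\dots,\xi^{i_{T-1}})\big|\le h_l.\tag{9}$$

**Lemma 10.** Consider the true closed loop driven by $\boldsymbol\xi=(\xi_0,\dots,\xi_{T-1})$. If it satisfies all rows, then $f_l(\boldsymbol\xi)\le h_l$ for all $l$. If $f_l(\boldsymbol\xi)\le-h_l$ for all $l$, then it satisfies all rows.

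*Proof.* The true trajectory is the trajectory of (6) with $v_k=\xi_k+\Delta(z_k-\bar z)$. On it, row $l$ has the value
$$f_l(\boldsymbol\xi)+\sum_kc_{lk}^\top\Delta(z_k-\bar z).\tag{10}$$
If all $z_k$ lie in $\mathcal Z$, the sum is at most $h_l$ in absolute value. Together with Assumption 2, this proves the first claim.

For the second claim, suppose that $z_0,\dots,z_{k-1}\in\mathcal Z$. By causality, the rows that express $z_k\in\mathcal Z$ have $c_{lj}=0$ for $j\ge k$. Thus (10) is nonpositive for these rows, and $z_k\in\mathcal Z$. By induction all $z_k$ lie in $\mathcal Z$, so (10) is nonpositive for every row. ∎

**Theorem 11.** Let Assumptions 1 and 2 hold, with any $\bar\Theta$ and any $P$. On the event $\mathcal G$, which has probability at least $1-\beta$, a balanced model exists. Moreover, simultaneously for all balanced models, all tasks and all policies,
$$\big|\sqrt{V(\pi)}-\sqrt{\hat V(\pi)}\big|\le63\,rT\sqrt{\kappa L}.\tag{11}$$

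*Proof.* Existence follows from Lemma 7(a). Define
$$E^-=\{\boldsymbol\xi:\exists l,\ f_l(\boldsymbol\xi)>h_l\},\qquad E^+=\{\boldsymbol\xi:\exists l,\ f_l(\boldsymbol\xi)>-h_l\}.$$
Lemma 10 and (9) give
$$Q^{\otimes T}(E^-)\le V\le Q^{\otimes T}(E^+),\qquad Q_N^{\otimes T}(E^-)\le\hat V\le Q_N^{\otimes T}(E^+).\tag{12}$$

Under $Q^{\otimes T}$, the variable $W_l=f_l(\boldsymbol\xi)$ is a sum of independent terms. Lemma 8(a), (b) and Lemma 9 give
$$\omega_{W_l}(2h_l)\le2\sum_k\omega_{c_{lk}}(\|\Delta^\top c_{lk}\|)\le62T\delta.$$
By Lemma 8(c),
$$\sqrt{Q^{\otimes T}(E^+)}-\sqrt{Q^{\otimes T}(E^-)}\le62rT\delta.\tag{13}$$

Finally, let $E\in\{E^-,E^+\}$ and replace the factors $Q$ by $Q_N$ one at a time. With the other coordinates fixed, the section of $E$ is a union of $r$ open halfspaces. By Lemma 5(a), the square root of its measure changes by at most $\sqrt{rL/N}\le r\delta$. The triangle inequality in $L^2$, taken over the other coordinates, gives the same bound for $E$. Hence
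$$\Big|\sqrt{Q^{\otimes T}(E)}-\sqrt{Q_N^{\otimes T}(E)}\Big|\le rT\delta.$$
Combining this with (12) and (13) proves (11). ∎

**Corollary 12.** Let $\varepsilon\in(0,1)$ and $\gamma\in(0,1/2]$, and consider the condition
$$\kappa\le\frac{\gamma^2\varepsilon}{(63rT)^2L}.\tag{14}$$

(a) On $\mathcal G$, if (14) holds, every balanced model satisfies
$$\{\pi:V\le(1-2\gamma)^2\varepsilon\}\subseteq\{\pi:\hat V\le(1-\gamma)^2\varepsilon\}\subseteq\{\pi:V\le\varepsilon\}.$$

(b) Draw scenarios from a balanced model, and solve a scenario program that meets the hypotheses of Theorem 3 at level $(1-\gamma)^2\varepsilon$. The probability that (14) holds and the solution has $V>\varepsilon$ is at most $2\beta$.

*Proof.* Under (14), the right-hand side of (11) is at most $\gamma\sqrt\varepsilon$, which gives (a). For (b), apply Theorem 3 conditionally on the data and use the second inclusion. ∎

The second inclusion is the safety certificate. The first bounds its conservatism. Any cost level, in epigraph form, that is achievable with full knowledge of $\bar\Theta$ and $P$ at risk $(1-2\gamma)^2\varepsilon$ is also achievable from data at risk $\varepsilon$. No margin in the constraints is needed. Under persistent excitation and for fixed problem size, (14) requires $N$ of order $1/(\gamma^2\varepsilon)$, up to logarithms.

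The event $\mathcal G$ does not depend on the task, so one data set serves all steps of a receding horizon scheme. On $\mathcal G$ and under (14), whenever the current plan has $\hat V\le(1-\gamma)^2\varepsilon$, the next state violates its constraints with conditional probability at most $\varepsilon$.

### C. Lower bound on the data

We next show that leverage is the right measure of the data, for each design separately and for all methods.

**Theorem 13.** Fix deterministic regressors $z^1,\dots,z^N\in\mathcal Z$ with leverage $\kappa$, and numbers $0\le p_0<p_1\le1/8$. There are a task with $T=1$, a policy, and two systems (1) with bounded disturbances on which this policy has $V=p_0$ and $V=p_1$, with the following property. If a test distinguishes the two systems from the data with both error probabilities at most $\beta$, then
$$\kappa\ln\frac1{4\beta}\le64\,(\sqrt{p_1}-\sqrt{p_0})^2.$$

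*Proof.* Let $z^\circ=(x^\circ,u^\circ)$ attain the maximum in (2), and put
$$\phi(z)=\kappa^{-1}\big(1/N+(z-\bar z)^\top S^{-1}(z^\circ-\bar z)\big).$$
Then $\phi(z^\circ)=1$ and $\sum_i\phi(z^i)^2=1/\kappa$. By Cauchy–Schwarz, $|\phi|\le1$ on $\mathcal Z$.

Let $\chi(t)=\cos^2(\pi t/2)\mathbb 1\{|t|\le1\}$ and $b=p_1^{-1/2}$. Let $w$ have the density
$$\rho(t)=2p_1\chi(t)+(1-2p_1)\,b^{-1}\chi\big((t+b+1)/b\big).$$
For $s\in[0,1]$ we have $\mathbb P(w>s)=p_1(1-s-\sin(\pi s)/\pi)$. Choose $s$ so that this equals $p_0$. Then $s\le1-p_0/p_1$, and so $p_1s^2\le4(\sqrt{p_1}-\sqrt{p_0})^2$.

Fix a unit vector $e$. The two systems are $x_{k+1}=e\,(w_k-s\phi(z_k))$ and $x_{k+1}=e\,w_k$, where the constant term of $\phi$ is absorbed in the disturbance. The task starts at $x^\circ$ and has the rows $u_0\in\mathcal U$ and $e^\top x_1\le0$. The policy $u_0=u^\circ$ has violation probabilities $p_0$ and $p_1$ respectively.

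The two components of $\rho$ have supports that meet in one point. Thus $\sqrt\rho$ is Lipschitz and
$$\int\big((\sqrt\rho)'\big)^2=\frac{\pi^2}4\big(2p_1+(1-2p_1)p_1\big)\le8p_1.$$
For $|t|\le1$ it follows that
$$\int\sqrt{\rho(x)\rho(x+t)}\,dx\ge1-4p_1t^2\ge e^{-8p_1t^2}.$$
Multiplying over the transitions, the Hellinger affinity of the two data distributions is at least $e^{-8p_1s^2/\kappa}$. By Le Cam's inequality [24, Lemma 2.3], the two error probabilities of any test sum to at least half the squared affinity. Therefore
$$2\beta\ge\tfrac12\exp\big(-64(\sqrt{p_1}-\sqrt{p_0})^2/\kappa\big).\qquad∎$$

Let $\varepsilon,\beta<1/8$, take $p_0=(1-2\gamma)^2\varepsilon$ and let $p_1\downarrow\varepsilon$. Any method that achieves the two inclusions of Corollary 12(a) with confidence $1-\beta$ must have
$$\kappa\le\frac{256\gamma^2\varepsilon}{\ln(1/(4\beta))}.$$
For deterministic designs, condition (14) is thus necessary up to a factor $O(r^2T^2q\ln N)$.

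### D. Computational complexity

Definition 6 involves all halfspaces, and we do not know how to find a balanced model efficiently in high dimension. For synthesis this is not necessary. We can instead refine the model only in the directions that a candidate policy uses.

Fix a task and $M\le N/T$. Suppose that a known $R\ge2$ bounds the absolute values of the entries of $\bar\Theta$, the coefficients of the rows and the coordinates of points of $\mathcal Z$. Assume $\kappa\le1$, since otherwise the certificate below is trivial.

Let $R'\ge1$ bound $|c_{lk}|_\infty$ for all models and gains $K_{kj}$ with entries bounded by $R$. Let it also bound $2\|\Theta^\top e\|$ for all such models and all coordinate vectors $e$. Iterating (6) shows that one can take $R'=\sqrt N(qRT)^{O(T)}$.

Choose a tolerance $\tau\in(0,1)$ small enough that relaxing the inequalities of $\mathcal Z$ by $\tau$ gives a subset of $\mathcal Z+\frac12(\mathcal Z-\mathcal Z)$. Let $V_\tau(\pi)$ be the probability that the true system violates some row by more than $\tau$. Put $\tau'=\tau/(19r^2nT)$.

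The algorithm maintains an invertible matrix $D$ with columns $D_1,\dots,D_n$, and estimates $\theta_j$ of $\bar\Theta^\top D_j$. We write
$$|c|_D=|D^{-1}c|_\infty,\qquad\nu_l(\pi)=\max_k|c_{lk}|_D.$$
Policies are parametrized as $\mathbf u=\Gamma+\Lambda\mathbf v$ in the current model (6), so that $b_l$ and $c_{lk}$ are affine in the policy. On the true system, such a policy is executed with the measurable quantities $v_k=x_{k+1}-\Theta(z_k-\bar z)$. The symbols $\boldsymbol\xi^j$ and $\hat{\boldsymbol\xi}^j$ denote blocks of length $T$, as in (3).

**Algorithm 14.** Start with $D=I/R'$ and $\theta_1=\dots=\theta_n=0$.

1. *Model.* Find $\Theta$ with entries bounded by $R$ such that $\|\Theta^\top D_j-\theta_j\|\le1/2$ for all $j$.

2. *Relaxed program.* For $\sigma\in(0,\infty]^r$, define the polyhedron
$$\Pi(\sigma)=\{\pi:\ |c_{lk}|_\infty\le R',\ \ f_l(\hat{\boldsymbol\xi}^j)\le2nT\sigma_l\ \text{ for all }l,\ k\text{ and }j\le M\}.$$
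Start with all $\sigma_l=\infty$ and repeat the following. If $\Pi(\sigma)$ is empty, stop without a policy. Otherwise compute $\mu_l=\max_{\Pi(\sigma)}\nu_l$ and a maximizer $\pi_l$, for each $l$. If some $l$ has $\sigma_l>2\max(\mu_l,\tau')$, set $\sigma_l=\max(\mu_l,\tau')$. If none does, go to step 3.

3. *Candidate.* Draw $t_1,\dots,t_r$ independently and uniformly from $[0,1]$, and put $\pi=\sum_lt_l\pi_l/\sum_lt_l$. Repeat until $\nu_l(\pi)\ge\mu_l/(4r^2)$ for all $l$.

4. *Test.* For each row with $\nu_l(\pi)>\tau'$, take $k$ with $|c_{lk}|_D=\nu_l(\pi)$ and put $c=c_{lk}/\nu_l(\pi)$. Compute
$$\hat G(s)=\Big(\tfrac1N\,\#\{i:c^\top\hat\xi^i>s\}\Big)^{1/2},\qquad\hat\omega=\max_s\big(\hat G(s-n)-\hat G(s)\big).$$
If $\hat\omega\le205n\delta$ for all these rows, return $\pi$.

5. *Refinement.* Otherwise take a failing direction $c$ and its maximizing $s$. With $J=[s-3n,s+2n]$, let $\theta$ minimize the one-sided Huber loss
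$$\Phi(\theta)=\sum_i\int_J(c^\top y^i-\theta^\top\zeta^i-t)_+\,dt.$$
Choose $j$ with $|(D^{-1}c)_j|=1$. Replace $(D_j,\theta_j)$ by $(2c,2\theta)$ and go to step 1.

**Theorem 15.** Let Assumptions 1 and 2 hold, with $R$, $\tau$ and $\kappa\le1$ as above. On the event $\mathcal G\cap\mathcal G_M$, which has probability at least $1-2\beta$, Algorithm 14 has the following properties.

(a) It stops after solving an expected number of convex programs that is polynomial in $q,r,T$ and $\ln(NR/\tau)$. Each is a linear, quadratic or second-order cone program of size polynomial in $N,q,r,T$.

(b) If the ground-truth program (3) has a solution whose gains have entries bounded by $R$, the algorithm returns a policy.

(c) Any returned policy satisfies
$$\sqrt{V_\tau(\pi)}\le\sqrt{\varepsilon_M}+12000\,nr^3T\sqrt{\kappa L}.$$

*Proof.* We first show that the algorithm maintains
$$\|\theta_j-\bar\Theta^\top D_j\|\le1/2\qquad\text{for all }j.\tag{15}$$
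This holds initially by the choice of $R'$. While it holds, $\bar\Theta$ is feasible in step 1, and the chosen model has $\|\Delta^\top D_j\|\le1$. Consequently
$$\|\Delta^\top c\|\le n|c|_D\ \text{ for all }c,\qquad h_l\le nT\nu_l.\tag{16}$$

For a tested direction we have $|c|_D=1$. In the notation of Lemma 7, this gives $|c^\top\hat\xi^i-w^i|\le n$. By Lemma 5(a),
$$\hat G(t+n)-\delta\le G(t)\le\hat G(t-n)+\delta\qquad\text{for all }t.\tag{17}$$
If the direction passes the test, then (17) yields
$$\omega_c(n)\le3\hat\omega+2\delta\le617n\delta.\tag{18}$$

Suppose instead that it fails. Put $s_0=s-2n$, $s_1=s+n$ and $g=G(s_0)$. By (17), $g-G(s_1)\ge\hat\omega-2\delta$. Thus $g\ge\hat\omega-2\delta\ge\delta$ and $p\ge(\hat\omega-2\delta)g$. Using (17) again,
$$G(s-3n)+\delta\le\hat G(s-n)+3\hat\omega+2\delta\le g+3\hat\omega+3\delta\le5g.$$
For any $a$ with $\|a\|=1/4$, the right-hand side of (7) is therefore at least
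$$\tfrac18\big((\hat\omega-2\delta)g-3\delta^2\big)-25n\delta g\ \ge\ \tfrac g8\,(\hat\omega-205n\delta)>0.$$
The left-hand side of (7) is a positive multiple of the derivative of $t\mapsto\Phi(\bar\Theta^\top c-ta)$ at $t=1$. Since $\Phi$ is convex, it has a minimizer, and every minimizer lies within distance $1/4$ of $\bar\Theta^\top c$. Step 5 thus preserves (15).

*Part (a).* Each refinement doubles $|\det D|$, which starts at $(R')^{-n}$. Every column of $D$ has entries bounded by $2R'/\tau'$. By Hadamard's inequality, the number of refinements is at most
$$k_{\max}=n\log_2\big(2\sqrt n\,R'^2/\tau'\big).$$
A refinement increases $|\cdot|_D$ by a factor of at most two, because its pivot is a coordinate of $D^{-1}c$ of largest modulus. Hence $\mu_l\le2^{k_{\max}}R'^2$ throughout.

In step 2, every update of $\sigma_l$ after the first at least halves it, and $\sigma_l\ge\tau'$. This bounds the number of updates polynomially. Each $\mu_l$ is found by solving $2nT$ linear programs.

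In step 3, there is an entry $\alpha_l$ of some $D^{-1}c_{lk}$ with $|\alpha_l(\pi_l)|=\mu_l$. It is affine in the policy, so
$$\nu_l(\pi)\ge\frac1r\Big|\sum_jt_j\alpha_l(\pi_j)\Big|.$$
Condition on all weights except $t_l$. The sum is smaller than $\mu_l/(4r)$ in absolute value with probability at most $1/(2r)$. Each draw therefore succeeds with probability at least $1/2$.

Step 1 is a second-order cone program, step 4 requires only sorting, and step 5 is a quadratic program.

*Part (b).* Let $\pi^*$ be such a solution of (3), regarded as a state feedback. In every model chosen in step 1, its coefficients satisfy $|c_{lk}|_\infty\le R'$. By Lemma 10, (9) and (16),
$$f_l(\hat{\boldsymbol\xi}^j)\le2h_l\le2nT\nu_l(\pi^*).$$
Thus $\pi^*\in\Pi(\sigma)$ as long as $\sigma_l\ge\nu_l(\pi^*)$ for all $l$. In that case $\mu_l\ge\nu_l(\pi^*)$, so each update preserves this condition. The set $\Pi(\sigma)$ is never empty, and by (a) a policy is returned.

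*Part (c).* The returned policy lies in $\Pi(\sigma)$ by convexity. Steps 2 and 3 give $\sigma_l\le8r^2\max(\nu_l,\tau')$. By (9) and (16),
$$f_l(\boldsymbol\xi^j)\le s_l:=17r^2nT\max(\nu_l,\tau')\qquad\text{for all }l\text{ and }j\le M.$$
On $\mathcal G_M$ it follows that $Q^{\otimes T}(\exists l:f_l>s_l)\le\varepsilon_M$.

If $\nu_l\le\tau'$, then already $s_l\le\tau-2h_l$. If $\nu_l>\tau'$, then $f_l(\boldsymbol\xi)$ equals $\nu_lc^\top\xi_k$ plus an independent term, where $c$ passed the test. By (18) and Lemma 8(a), (b), the modulus of $f_l(\boldsymbol\xi)$ at $19r^2nT\nu_l$ is at most
$$19r^2T\cdot617n\delta\le12000\,nr^2T\delta.$$
Lowering $s_l$ by $19r^2nT\nu_l$ gives a threshold of at most $-2h_l$. Lemma 8(c) now yields
$$Q^{\otimes T}(\exists l:f_l>\tau-2h_l)^{1/2}\le\sqrt{\varepsilon_M}+12000\,nr^3T\delta.$$

By the choice of $\tau$, inequality (5) holds with a factor two on the relaxed operating region. Repeat the induction of Lemma 10 on that region. It shows that, if $f_l(\boldsymbol\xi)\le\tau-2h_l$ for all $l$, the true trajectory violates no row by more than $\tau$. This proves (c). ∎

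Neither $R$ nor $\tau$ appears on the right-hand side of (c), and both enter the number of programs only logarithmically. The theorem holds simultaneously for all tasks with the same $r$ and $T$ that respect the bound $R$. Bisection on an epigraph cost level therefore reaches a level no larger than the optimum of (3) over gains bounded by $R$, up to the bisection accuracy.

The proofs of Theorems 11 and 15 remain valid if $\kappa$ is replaced throughout by an upper bound. A bound within a factor $q$ is obtained from $2q$ linear programs, by bounding each coordinate of $S^{-1/2}(z-\bar z)$ on $\mathcal Z$.

## V. Example

We show that the choice of estimator matters, even with bounded noise and a well-conditioned design. Let $n=m=1$, $\bar A=0$ and $\bar B=1$, and let $\eta=\pm1$ with equal probability. Take $\mathcal X=\mathcal U=[-3,3]$. Let the regressors cycle through $\{\pm1\}^2$, with $N$ a multiple of four, so that $\kappa=19/N$.

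Starting from $x_0=0$, we maximize $u_0\in\mathcal U$ subject to $x_1\le3$. The input $u_0=2$ has $V=0$, and every larger input has $V\ge1/2$.

Least squares returns $(e_A,1+e_B)$, where $e_A=\frac1N\sum_ix^i\eta^i$ and $e_B=\frac1N\sum_iu^i\eta^i$. At $u_0=2$, every residual scenario predicts
$$x_1\le3+2e_B+|e_A|+|e_B|.$$
This is strictly below $3$ when $e_B<-|e_A|$. By the central limit theorem, the probability of that event tends to $1/4$. On it, the scenario program selects some $u_0>2$, whatever the number of scenarios. Its true violation probability is then at least $1/2$, although $\kappa\to0$.

For this disturbance, $\omega_1(h)\ge1/\sqrt2$ for every $h>0$. Once $31\delta<1/\sqrt2$, Lemma 9 shows that on $\mathcal G$ the only balanced model is the true one. The same atom that makes the constraint sensitive to model error also allows exact identification.

## VI. Conclusions and future work

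For linear systems with measured state and i.i.d. disturbances, polyhedral chance constraints on affine policies can be certified from data with no assumption on the disturbance law. The accuracy is governed by the leverage of the operating region, and this dependence is optimal for every deterministic design. With known bounds on the matrices and gains, and up to a constraint tolerance, polynomially many convex programs suffice to compete with the ground-truth scenario program.

The constants are large, and we do not claim that the powers of $n$, $r$ and $T$ are optimal. The framework of [5] allows general convex constraints, whereas ours requires finitely many affine rows. Removing this restriction, which would also cover quadratic costs, is a natural next step. Other open questions concern noisy output measurements and recursive feasibility.
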